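\documentclass[11pt, a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\br}{\underline{\mathrm{R}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\chr}{char}

\title{Exact Linear Matroid Parity Is Algebraically as Hard as\\ Rectangular Matrix Multiplication in Characteristic Zero}
\author{Claude}
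\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Let $Z$ be an $r\times 2m$ matrix whose columns are paired into $m\ge r$ lines, each of weight $0$ or $1$.
The exact linear matroid parity problem asks whether some set of lines of total weight exactly $k$ forms a base.
Sato and Yamaguchi gave a randomized algorithm that answers this for all $k$ in $\mathrm{O}(mr^{\omega-1})$ field operations.
We determine how far this bound can be improved by randomized algebraic computation trees over fields of characteristic zero.

For every $k$ with $0<k<\frac r2$, the number of operations is at least a constant times the border rank of multiplying an $r\times m$ matrix by an $m\times r$ matrix.
The bound allows two-sided error and uses no hardness hypothesis.
For $m=r^\mu$, the exponent of the problem is therefore exactly the rectangular exponent $\omega(1,\mu,1)$.
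In particular, a bound of $(mr+r^\omega)^{1+o(1)}$, which is known for matrix rank, is attainable if and only if $\omega=2$.
The lower bound extends to sufficiently large characteristic, but we do not prove it in characteristic $2$.

The main step shows that verifying the identity $T+PU+W\circ(PV)=O$, where $\circ$ is the entrywise product, is as hard as matrix multiplication in the same model.
Thus Freivalds' test has no analogue for this identity unless $\omega=2$.
\end{abstract}

\newpage
\pagenumbering{roman}
\tableofcontents
\newpage
\pagenumbering{arabic}
\setcounter{page}{1}

\section{Introduction}
We work over a field $\bF$ and measure time by the number of field operations.
For $\mu\ge1$, let $\omega(\mu)\coloneqq\omega(1,\mu,1)$ be the exponent of multiplying an $r\times\lceil r^\mu\rceil$ matrix by an $\lceil r^\mu\rceil\times r$ matrix, and let $\omega\coloneqq\omega(1)$.
When quoting known algorithms, we suppress the arbitrarily small constant to be added to $\omega$.
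In characteristic zero, recent preprints show $\omega\le\frac94$~\cite{OpenAI2026a} and $\omega(\mu)\le1+\mu+\frac1{4\mu}$~\cite{Uznanski2026}.
The equality $\omega=\frac94$ has also been announced~\cite{OpenAI2026b}.
Our proofs use none of these three results.

An instance of \emph{linear matroid parity} (LMP) is a matrix $Z\in\bF^{r\times2m}$ of full row rank whose columns are partitioned into $m$ pairs, called \emph{lines}.
A \emph{parity base} is a set of $\frac r2$ lines whose columns are linearly independent.
Perfect matchings of a graph and common bases of two linear matroids are special cases.
Building on the matrix formulation of Lov\'asz~\cite{Lovasz1979}, Cheung, Lau, and Leung~\cite{CLL2014} gave a randomized algorithm that finds a parity base in $\mathrm{O}(mr^{\omega-1})$ operations.

In the \emph{exact} LMP problem, every line has weight $0$ or $1$, and we ask for a parity base of a given weight $k$.
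Camerini, Galbiati, and Maffioli~\cite{CGM1992} solved it in randomized polynomial time.
Sato and Yamaguchi reduced the main computation to one characteristic polynomial and matched the unweighted bound.

\begin{theorem}[Informal; Sato and Yamaguchi~{\cite[Theorems~1.4 and~4.3]{SY2025}}]\label{thm:SY}
The set of weights of the parity bases of a $0/1$-weighted LMP instance can be determined with high probability in $\mathrm{O}(mr^{\omega-1})$ field operations.
\end{theorem}

Their algorithm first compresses the input to two $r\times r$ matrices, and then spends only $\mathrm{O}(r^\omega)$ operations.
When $m\gg r$, the compression dominates, and one may hope to replace it with a random sketch of cost close to the input size $mr$.
This has succeeded for neighboring problems.
Up to logarithmic factors, $mr+r^\omega$ operations suffice to compute the rank of $Z$~\cite{CKL2013} and to approximate linear matroid intersection to any fixed accuracy~\cite{Terao2026}.

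The lower bounds we know of do not exclude such an improvement.
The comparison of algebraic decision problems with matrix multiplication goes back to Lickteig~\cite{Lickteig1990}; see also B\"urgisser, Karpinski, and Lickteig~\cite{BKL1991,BKL1993}.
In characteristic zero, B\"urgisser~\cite[Corollary~1.5]{Burgisser2004} showed that checking the value of \emph{one} polynomial of bounded degree is as hard as approximately computing it, even with randomization.
Also in characteristic zero, Andrews~\cite{Andrews2022} showed that every nonzero multiple of the $r\times r$ determinant needs $\Omega(r^\omega)$ multiplications.
With a standard argument, this gives an $\Omega(r^\omega)$ bound for singularity testing, and hence for LMP, but that bound does not grow with $m$.
For systems of \emph{many} equations, randomization matters.
Deterministic verification of a real $n\times n$ matrix product has exponent $\omega$~\cite{Chen2026}, whereas Freivalds' test~\cite{Freivalds1979} takes $\mathrm{O}(n^2)$ operations.

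\subsection{Our Result}
We show that the cost of the compression cannot be avoided.
An \emph{algorithm} below is a randomized algebraic computation tree with error probability at most $\frac13$ (see Section~\ref{sec:trees}).
Let $\br(a,b,c)$ denote the border rank of multiplying an $a\times b$ matrix by a $b\times c$ matrix; it is symmetric in $a,b,c$.

\begin{theorem}[The general version appears as Theorem~\ref{thm:LMP} in Section~\ref{sec:instances}]\label{thm:main}
Suppose that $\chr\bF=0$.
Let $r\ge8$ be even, let $m\ge r$, and let $0<k<\frac r2$.
Every algorithm that decides whether a $0/1$-weighted LMP instance with $r$ rows and $m$ lines has a parity base of weight exactly $k$ needs $\Omega(\br(r,r,m))$ field operations.
\end{theorem}

The two excluded values of $k$ give the unweighted problem.
Performing the compression of~\cite{SY2025} by rectangular matrix multiplication yields a matching exponent.

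\begin{corollary}\label{cor:exponent}
Suppose that $\chr\bF=0$.
Fix $\mu\ge1$, let $r$ be even, and let $m=\lceil r^\mu\rceil$.
The optimal cost of an algorithm for exact LMP is $r^{\omega(\mu)+\mathrm{o}(1)}$, both for any single $k$ with $0<k<\frac r2$ and for all $k$ simultaneously.
\end{corollary}

\begin{corollary}\label{cor:linear}
Suppose that $\chr\bF=0$, and let $\gamma\ge2$.
If exact LMP has algorithms of cost $(mr+r^\gamma)^{1+\mathrm{o}(1)}$ for all $m\ge r$, even only for $k=1$, then $\omega\le\frac{3\gamma}{\gamma+1}$.
In particular, $\gamma=\omega$ is attainable if and only if $\omega=2$, and attaining any $\gamma<3$ would imply $\omega<\frac94$.
\end{corollary}

For example, suppose that $\omega=\frac94$ and let $m=r^{5/4}$.
Both $mr$ and $r^\omega$ are then $r^{2.25}$, and the bound of Theorem~\ref{thm:SY} is $r^{2.5}$.
The true exponent is $\omega(\frac54)$, which lies between $2.4375$ (Lemma~\ref{lem:exponents}) and $2.45$~\cite{Uznanski2026}.

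We outline the proof.
Our hard instances encode the verification of the matrix identity
\begin{equation}\label{eq:identity}
T+PU+W\circ(PV)=O,
\end{equation}
where $P$ is $n\times n$, the other matrices are $n\times N$, and $\circ$ is the entrywise product.
Each product alone is easy to check.
Freivalds' test handles $T+PU=O$, and it also handles $T+W\circ(PV)=O$ after entrywise division by $W$, provided that $W$ has no zero entry.

Suppose for the moment that an algorithm tests one linear combination of the entries of~\eqref{eq:identity}, with a coefficient matrix $\Lambda$ that may depend on the input.
By differentiating the computation, we obtain $P^\top\Lambda$ and $P^\top(W\circ\Lambda)$ at essentially the same cost.
The two easy tests make $\Lambda$ and $W\circ\Lambda$, respectively, a constant matrix of rank one.
They cannot both be constant, since together they determine $W$ on the support of $\Lambda$.
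In fact, the pair $(\Lambda,W\circ\Lambda)$ must move in $\Omega(nN)$ independent directions as $W$ varies, and multiplication by $P^\top$ on such a large space is as hard as a full product.

An actual algorithm can test arbitrary rational functions, which may detect different entries of~\eqref{eq:identity} with different and exponentially large multiplicities.
For one equation, Lickteig~\cite{Lickteig1990} and B\"urgisser~\cite{Burgisser2004} overcome this by an infinitesimal perturbation.
We use their idea with a separate rate of perturbation for each equation, and choose the rates by a linear program.

\begin{remark}\label{rem:scope}
The algorithm of~\cite{SY2025} is stated over finite fields.
Our lower bound holds over a finite field when its characteristic exceeds $36tD$, where $t$ is the cost and $D\le2^t$ bounds the degrees of the tests.
Thus polynomially large characteristic suffices against algorithms of polynomial degree, and exponentially large characteristic suffices against all algorithms.
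We prove nothing in characteristic $2$, which is the setting emphasized in~\cite{SY2025}.
Our theorems also do not apply to exact matching in graphs, whose input contains no field elements.
\end{remark}

\subsection{Organization}
Section~\ref{sec:preliminaries} defines the model and prepares the tools on border rank.
Section~\ref{sec:verification} proves the lower bound for verifying~\eqref{eq:identity}.
Section~\ref{sec:LMP} transfers it to exact LMP, gives the matching upper bound, and lists the remaining questions.

\section{Preliminaries}\label{sec:preliminaries}
Let $\bK$ be the algebraic closure of $\bF$, and let $[n]\coloneqq\{1,\dots,n\}$.
The symbol $\equiv$ denotes equality of polynomials.
For a position $s=(i,j)$, the matrix $E_s$ has a single nonzero entry, equal to $1$, at $s$.
For a matrix $U$ of indeterminates, $\partial_Ug$ is the matrix of the partial derivatives of $g$ with respect to the entries of $U$.

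\subsection{Computation Trees}\label{sec:trees}
A \emph{computation tree} over $\bF$ is a finite rooted tree with three kinds of nodes (cf.~\cite[Chapter~4]{BCS1997}).
An \emph{arithmetic node} applies one of $+,-,\times,/$ to two operands, each of which is an input, a constant in $\bF$, or the result at an ancestor.
A \emph{test node} branches according to whether one such operand is zero.
A \emph{leaf} carries an answer.
We require each division to lie in the nonzero branch of an earlier test of its divisor; this at most doubles the depth.
We also prune the unreachable branches in which an identically zero function is found to be nonzero.
Each operand is then a rational function of the inputs.

The \emph{cost} of a tree is its depth $t$.
Its \emph{degree} is the least $D\ge1$ such that every tested function, written in lowest terms, has a numerator of total degree at most $D$.
One operation at most doubles the largest degree of a numerator or denominator, so $D\le2^t$.

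An \emph{algorithm} of cost $t$ and degree $D$ is a probability distribution on finitely many trees, each of cost at most $t$ and degree at most $D$, that answers correctly with probability at least $\frac23$ on every input.
The distribution may depend arbitrarily on the discrete data, such as the dimensions, the weights, and $k$.
In particular, combinatorial computation and sampling from finite subsets of $\bF$ are free.

We will use the following observation.
If an input $z$ reaches a test of $a/b$, written in lowest terms, then $b(z)\ne0$ and the tested value is $a(z)/b(z)$.
Indeed, all earlier divisors are nonzero at $z$, so the function has some denominator that is nonzero at $z$, and $b$ divides it.
For the same reason, substituting constants for some inputs and pruning the tree does not increase its degree.

A \emph{program} is a computation without tests.
Its \emph{nonscalar cost} is the number of multiplications and divisions, where linear combinations with constant coefficients are free.

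\begin{theorem}[Baur and Strassen~\cite{BS1983}]\label{thm:BS}
If a program of nonscalar cost $t$ computes a rational function $g$, then a program of nonscalar cost at most $3t$ computes all first-order partial derivatives of $g$.
The new program divides only by divisors of the original one.
\end{theorem}

We also use the Schwartz--Zippel lemma~\cite{Schwartz1980,Zippel1979}: a nonzero polynomial of total degree at most $d$ vanishes with probability at most $d/|\Sigma|$ when its arguments are drawn independently and uniformly from a finite set $\Sigma\subseteq\bF$.

\subsection{Bilinear Maps and Border Rank}
The \emph{rank} of a bilinear map is the least number of products $\ell(X)\ell'(Y)$ of linear forms whose span contains all its coordinates.
For a bilinear map $\beta$ over $\bK$, the \emph{border rank} $\br(\beta)$ is the least $\rho$ such that $\beta$ lies in the Zariski closure of the maps of rank at most $\rho$.
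Composing the arguments or the value with linear maps does not increase it.
The function $\br(a,b,c)$, always taken over $\bK$, is symmetric and monotone, and block multiplication gives
\begin{equation}\label{eq:blocks}
\br(ia,jb,lc)\le ijl\cdot\br(a,b,c).
\end{equation}
The following facts are standard consequences of taking tensor powers and of symmetrization.

\begin{lemma}[cf.~\cite{LR1983} and {\cite[Chapter~15]{BCS1997}}]\label{lem:exponents}
For $\mu\ge1$, $r\ge2$, and $m\ge r^\mu$, we have $\br(r,r,m)\ge r^{\omega(\mu)}$.
Moreover, $\omega(\mu)\ge\max\{1+\mu,\ \frac{\mu+2}{3}\,\omega\}$.
\end{lemma}

Let $\bK[[\eps]]$ be the ring of formal power series in $\eps$, and let $\bK((\eps))$ be its field of fractions.
We call a matrix or a bilinear map over $\bK((\eps))$ \emph{integral} if all its coefficients lie in $\bK[[\eps]]$.

\begin{lemma}\label{lem:limit}
If an integral bilinear map $\beta$ has rank at most $\rho$ over $\bK((\eps))$, then $\br(\beta|_{\eps=0})\le\rho$.
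\end{lemma}

\begin{proof}
Let $f$ be a polynomial over $\bK$ that vanishes on all maps of rank at most $\rho$ over $\bK$.
Since $\bK$ is infinite, $f$ vanishes identically on a sum of $\rho$ rank-one maps with indeterminate coefficients.
Hence $f(\beta)=0$, and setting $\eps=0$ gives $f(\beta|_{\eps=0})=0$.
\end{proof}

For a power series $f$ in two sets of indeterminates $X$ and $Y$, let $f^{(i,j)}$ be its homogeneous part of degree $i$ in $X$ and degree $j$ in $Y$.

\begin{lemma}[cf.~Strassen~\cite{Strassen1973}]\label{lem:bilinear}
Suppose that a program of nonscalar cost $t$ over some field computes power series $f_1,\dots,f_q$ from $X$ and $Y$, dividing only by series with nonzero constant term.
Then the bilinear map $(f_1^{(1,1)},\dots,f_q^{(1,1)})$ has rank at most $2t$ over that field.
\end{lemma}

\begin{proof}
If $c=ab$, then
\[c^{(1,1)}=a^{(0,0)}b^{(1,1)}+b^{(0,0)}a^{(1,1)}+a^{(1,0)}b^{(0,1)}+b^{(1,0)}a^{(0,1)}.\]
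For a division $a=c/b$, this equation can be solved for $a^{(1,1)}$.
In both cases, the new bilinear part is a linear combination of earlier ones and two products of linear forms.
\end{proof}

\subsection{Matrix Multiplication on a Large Subspace}
For a linear subspace $\cC\subseteq\bK^{n\times M}$, define
\[\beta_\cC\colon\bK^{n\times n}\times\cC\to\bK^{n\times M},\qquad(X,C)\mapsto X^\top C.\]
The next lemma shows that this map is hard whenever $\cC$ is large.
Its proof uses the degeneration to Young diagrams that Landsberg and Micha{\l}ek~\cite{LM2018} applied to border rank.

\begin{lemma}\label{lem:subspace}
If $\dim\cC\ge nM/12$, then $\br(n,n,M)\le576\,\br(\beta_\cC)$.
\end{lemma}

\begin{proof}
Let $\rho\coloneqq\br(\beta_\cC)$, and let $\mathcal{G}$ be the set of subspaces $\cC'$ with $\dim\cC'=\dim\cC$ and $\br(\beta_{\cC'})\le\rho$.
On each standard affine chart of the Grassmannian, $\cC'$ has a basis depending polynomially on the coordinates.
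Hence $\mathcal{G}$ is a nonempty closed subset of the Grassmannian.
It is invariant under $C\mapsto G_1CG_2^\top$ for nonsingular $G_1,G_2$, because
\[X^\top(G_1CG_2^\top)=\bigl((G_1^\top X)^\top C\bigr)G_2^\top.\]

The Borel fixed point theorem~\cite[Theorem~10.4]{Borel1991} states that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point.
Thus some $\cC'\in\mathcal{G}$ is fixed by all pairs of nonsingular upper triangular matrices.
The diagonal pairs act on the matrices $E_{(i,j)}$ by distinct characters, so $\cC'$ is spanned by some of these matrices.
Invariance under the triangular pairs then shows that $E_{(i,j)}\in\cC'$ implies $E_{(i',j')}\in\cC'$ for all $i'\le i$ and $j'\le j$.

Let $n'\coloneqq\lceil n/24\rceil$ and $M'\coloneqq\lceil M/24\rceil$.
If $E_{(n',M')}\notin\cC'$, then $\dim\cC'\le(n'-1)M+n(M'-1)<nM/12$, a contradiction.
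Hence $\cC'$ contains every matrix supported on $[n']\times[M']$, and so $\br(n,n',M')\le\rho$.
The assertion follows from~\eqref{eq:blocks}.
\end{proof}

\section{A Lower Bound for Randomized Verification}\label{sec:verification}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:verification}
Suppose that an algorithm of cost $t$ and degree $D$ decides, given $P\in\bF^{n\times n}$ and $U,V,W,T\in\bF^{n\times N}$, whether $T+PU+W\circ(PV)=O$.
If $\chr\bF=0$ or $\chr\bF>36tD$, then
\[\br(n,n,N)\le576\cdot54\cdot t.\]
\end{theorem}

Write $x\coloneqq(P,U,V,W)$ and
\[\Delta\coloneqq T+PU+W\circ(PV).\]
We may describe an input by the coordinates $(x,\Delta)$ in place of $(x,T)$.
For a rational function $h(x,T)$, the same function in the new coordinates is
\[\hat h(x,\Delta)\coloneqq h\bigl(x,\ \Delta-PU-W\circ(PV)\bigr).\]
If $a$ is a polynomial of total degree at most $D$, then $\hat a$ has total degree at most $3D$, and degree at most $D$ in $\Delta$.

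Let $\cR$ be the ring of quotients $a/b$ of polynomials over $\bK$ with $\hat b(x,O)\not\equiv0$.
Let $\fm\subseteq\cR$ be the ideal of those with $\hat a(x,O)\equiv0$.
Every element of $\cR\setminus\fm$ is a unit of $\cR$.

\subsection{From an Algorithm to a Single Function}\label{sec:function}
We first find a cheap function that vanishes when $\Delta=O$ and detects an error at any one of many positions.
Fix an algorithm as in Theorem~\ref{thm:verification}.

The \emph{generic path} of a tree starts at the root and, at a test of $h$, takes the zero branch if and only if $h\in\fm$.
By induction, all functions on this path belong to $\cR$, and all divisors on it are units of $\cR$.
We say that the tree \emph{detects} a position $s\in[n]\times[N]$ if its generic path tests some $h\in\fm$ such that $\hat h(x,\tau E_s)$ is a nonzero rational function of $x$ and a new indeterminate $\tau$.

\begin{lemma}\label{lem:detect}
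For some tree of the algorithm, the set $S$ of detected positions satisfies $nN/6\le|S|\le2t$.
\end{lemma}

\begin{proof}
By the assumption on $\bF$, there is a set $\Sigma\subseteq\bF\setminus\{0\}$ of size $36tD$.
Draw $\tau$ and the entries of $x$ from $\Sigma$, and draw a position $s$, all independently and uniformly.
Let $z_0$ and $z_1$ be the inputs with this $x$ and with $\Delta=O$ and $\Delta=\tau E_s$, respectively.
Their correct answers differ.
A random tree is correct on both with probability at least $\frac13$.
We can therefore fix a tree that answers differently on $z_0$ and $z_1$ with probability at least $\frac13$ over $(x,\tau,s)$.

Consider a test of $h=a/b$, in lowest terms, on its generic path.
If $h\in\fm$, then $a(z_0)=0$ always holds, and so does $a(z_1)=0$ when $s\notin S$.
If $h\notin\fm$, then $\hat a(x,O)$ and $\hat a(x,\tau E_s)$ are nonzero polynomials of degree at most $3D$, for every $s$.
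By the Schwartz--Zippel lemma, $z_0$ leaves the generic path with probability at most $3tD/|\Sigma|=\frac1{12}$.
The same holds for $z_1$, conditioned on any $s\notin S$.
The answers agree when both inputs follow the path, so
\[\frac13\le\frac{|S|}{nN}+\frac1{12}+\frac1{12}.\]
This gives the first inequality.

If the input $T_s$ is not an operand on the generic path, then $\hat h$ is independent of $\Delta_s$ for every $h$ on the path, and hence $s\notin S$.
The path has at most $2t$ operands, which gives the second inequality.
\end{proof}

We fix this tree and this set $S$.

\begin{lemma}\label{lem:function}
There is a function $g\in\fm$ with the following properties.
\begin{enumerate}
\item A program over $\bK$ of nonscalar cost at most $t$ computes $g$ from $(x,T)$, dividing only by units of $\cR$.
\item We have $\hat g=a/b$ for polynomials $a,b\in\bK[x,\Delta]$ with $a(x,O)\equiv0$ and $b(x,O)\not\equiv0$.
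\item For each $s\in S$, the polynomial $a$, viewed as a polynomial in $\Delta$ over $\bK[x]$, contains a monomial $\Delta_s^{e_s}$ with $1\le e_s\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_q$ be the functions in $\fm$ tested on the generic path.
Every combination $g=\sum_ic_ih_i$ with $c\in\bK^q$ has the first two properties.

For $s\in S$, expand each $\hat h_i(x,\tau E_s)$ as a power series in $\tau$ over $\bK(x)$, and let $e_s$ be the least exponent that occurs in any of them.
It exists since $s$ is detected, and it is positive since $h_i\in\fm$.
It is at most $D$, because the numerators have degree at most $D$ in $\tau$ and the denominators are nonzero at $\tau=0$.

The coefficient of $\tau^{e_s}$ in $\hat g(x,\tau E_s)$ vanishes only for $c$ in a proper subspace of $\bK^q$.
As $\bK$ is infinite, we can choose $c$ outside all these $|S|$ subspaces.
Then the lowest term of $a(x,\tau E_s)$ in $\tau$ has degree $e_s$ for every $s\in S$.
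\end{proof}

\subsection{Balancing the Multiplicities}\label{sec:weights}
Next we let $\Delta$ tend to $O$ at rates for which all positions in $S$ contribute to the leading term of $g$.
For positive integers $w_s$ and indeterminates $\xi_s$ $(s\in S)$, put
\[\Delta(\xi,\eps)\coloneqq\sum_{s\in S}\eps^{w_s}\xi_sE_s.\]

\begin{lemma}\label{lem:weights}
There are positive integers $w_s$ $(s\in S)$ and $d$, and polynomials $a_0$ and $a_1$, such that
\[a(x,\Delta(\xi,\eps))\equiv\eps^d\bigl(a_0(x,\xi)+\eps\,a_1(x,\xi,\eps)\bigr)\]
and $\partial a_0/\partial\xi_s\not\equiv0$ for every $s\in S$.
\end{lemma}

\begin{proof}
Set $\Delta_s=0$ for $s\notin S$ in $a$, and let $\cA\subseteq\mathbb{Z}_{\ge0}^S$ be the set of exponent vectors of the remaining monomials in $\Delta$.
Consider the linear program
\[\text{minimize}\quad\sum_{s\in S}v_s\qquad\text{subject to}\quad\sum_{s\in S}\alpha_sv_s\ge1\quad(\alpha\in\cA).\]
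The all-one vector is feasible since $0\notin\cA$.
By Lemma~\ref{lem:function}, the constraints include $e_sv_s\ge1$, so every feasible solution has $v_s\ge1/D$ for all $s$.
Thus there is a rational optimal solution $v$.

Fix $s\in S$.
Some constraint $\alpha$ with $\alpha_s>0$ is tight, since otherwise we could decrease $v_s$.
It satisfies $\alpha_sv_s\le1$, and hence $1\le\alpha_s\le D$.
By the assumption on the characteristic, $\alpha_s$ is nonzero in $\bK$.

Let $d$ be a common denominator of the $v_s$, and let $w_s\coloneqq dv_s$.
The displayed expansion holds, and $a_0$ consists of the monomials $\xi^\alpha$ for the tight constraints $\alpha$, each with a nonzero coefficient in $\bK[x]$.
The previous paragraph shows that $\partial a_0/\partial\xi_s\not\equiv0$.
\end{proof}

Define
\[G(x,\xi,\eps)\coloneqq\eps^{-d}\,\hat g(x,\Delta(\xi,\eps))=\frac{a_0+\eps a_1}{b(x,\Delta(\xi,\eps))}.\]
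At $\Delta=\Delta(\xi,\eps)$, the chain rule gives
\begin{equation}\label{eq:scales}
\eps^{-d}\,\frac{\partial\hat g}{\partial\Delta_s}=\eps^{-w_s}\frac{\partial G}{\partial\xi_s}\quad(s\in S),\qquad
\eps^{-d}\,\partial_U\hat g=\partial_UG,\qquad
\eps^{-d}\,\partial_V\hat g=\partial_VG.
\end{equation}
The first expression has a pole at $\eps=0$ for every $s\in S$, while the other two have none.
This difference will let us discard the terms that come from the dependence of $\hat g$ on $U$ and $V$.

\subsection{Extracting a Matrix Product}\label{sec:extract}
We now complete the proof of Theorem~\ref{thm:verification}.
Differentiating $g(x,T)=\hat g(x,\,T+PU+W\circ(PV))$ gives
\begin{equation}\label{eq:chain}
\partial_Tg=\partial_\Delta\hat g,\qquad
\partial_Ug=P^\top\partial_Tg+\partial_U\hat g,\qquad
\partial_Vg=P^\top(W\circ\partial_Tg)+\partial_V\hat g,
\end{equation}
where the derivatives of $\hat g$ are taken in the coordinates $(x,\Delta)$.

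Choose values $x_0=(P_0,U_0,V_0,W_0)$ and $\xi_0$ over $\bK$ such that
\begin{itemize}
\item $b(x_0,O)\ne0$;
\item $(\partial a_0/\partial\xi_s)(x_0,\xi_0)\ne0$ for every $s\in S$;
\item for every divisor $h$ in the program for $g$, the reduced numerator and denominator of $\hat h$ are nonzero at $(x_0,O)$.
\end{itemize}
This is possible because we only have to avoid the zeros of finitely many nonzero polynomials.

Let $X$ be an $n\times n$ matrix of indeterminates.
Let $Y$ be an $n\times N$ matrix with indeterminates at the positions in $S$ and zeros elsewhere.
Let $\varphi$ be the substitution
\[P\mapsto P_0+X,\quad U\mapsto U_0,\quad V\mapsto V_0,\quad W\mapsto W_0+Y,\quad\Delta\mapsto\Delta(\xi_0,\eps).\]
It is a ring homomorphism from the rational functions defined at $(x,\Delta)=(x_0,O)$ to $\bK[[\eps,X,Y]]$.
We regard its values as power series in $X$ and $Y$ over the field $\bK((\eps))$.
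Define an $n\times N$ matrix $\Lambda$ and three $n\times2N$ matrices by
\begin{align*}
\Lambda&\coloneqq\eps^{-d}\varphi(\partial_Tg),&
\Gamma&\coloneqq\bigl[\,\Lambda\ \big|\ (W_0+Y)\circ\Lambda\,\bigr],\\
H&\coloneqq\eps^{-d}\varphi\bigl[\,\partial_Ug\ \big|\ \partial_Vg\,\bigr],&
Q&\coloneqq\eps^{-d}\varphi\bigl[\,\partial_U\hat g\ \big|\ \partial_V\hat g\,\bigr].
\end{align*}
By~\eqref{eq:chain}, we have
\begin{equation}\label{eq:HQ}
H-P_0^\top\Gamma=X^\top\Gamma+Q.
\end{equation}

Each derivative of $G$ in~\eqref{eq:scales} is a polynomial divided by $b(x,\Delta(\xi,\eps))^2$, and this denominator becomes a unit of $\bK[[\eps,X,Y]]$ under the substitution.
Hence all entries of $Q$ lie in $\bK[[\eps,X,Y]]$.
Moreover, $\partial G/\partial\xi_s$ equals $(\partial a_0/\partial\xi_s)/b(x,O)$ at $\eps=0$, which is nonzero at $(x_0,\xi_0)$.
Therefore,
\begin{equation}\label{eq:pole}
\Lambda_s^{(0,0)}\ne0\quad\text{and}\quad1/\Lambda_s^{(0,0)}\in\eps^{w_s}\bK[[\eps]]\subseteq\eps\bK[[\eps]]\qquad(s\in S).
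\end{equation}

The part of~\eqref{eq:HQ} that is bilinear in $X$ and $Y$ is
\[\beta(X,Y)\coloneqq X^\top\Gamma^{(0,1)}(Y)+Q^{(1,1)}(X,Y),\]
where $\Gamma^{(0,1)}$ is a linear map from $\bK((\eps))^S$ to $\bK((\eps))^{n\times2N}$, and $Q^{(1,1)}$ is integral.

\begin{claim}\label{cl:rank}
The rank of $\beta$ over $\bK((\eps))$ is at most $54t$.
\end{claim}

\begin{proof}
The matrix
\[\varphi(T)=\Delta(\xi_0,\eps)-(P_0+X)U_0-(W_0+Y)\circ\bigl((P_0+X)V_0\bigr)\]
has nonscalar cost at most $nN$, because $U_0$ and $V_0$ are constant.
Run the program of Theorem~\ref{thm:BS} for the derivatives of $g$ on $\varphi(x)$ and $\varphi(T)$.
By the choice of $x_0$, every divisor has a nonzero constant term.
This computes $\Lambda$ and $H$ at nonscalar cost at most $3t$.
Another $nN$ multiplications give $\Gamma$, and then the left-hand side of~\eqref{eq:HQ} is free.
By Lemma~\ref{lem:bilinear}, the rank of $\beta$ is at most $6t+4nN$.
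Finally, $nN\le12t$ by Lemma~\ref{lem:detect}.
\end{proof}

The next claim is where both products in~\eqref{eq:identity} are needed.

\begin{claim}\label{cl:injective}
The map $\Gamma^{(0,1)}$ is injective.
If $Y\in\bK((\eps))^S$ and $\Gamma^{(0,1)}(Y)$ is integral, then all entries of $Y$ lie in $\eps\bK[[\eps]]$.
\end{claim}

\begin{proof}
Write $\Gamma^{(0,1)}(Y)=[\,C'\mid C''\,]$.
By the definition of $\Gamma$,
\[C'=\Lambda^{(0,1)}(Y),\qquad C''=W_0\circ\Lambda^{(0,1)}(Y)+Y\circ\Lambda^{(0,0)}.\]
Hence $Y_s=(C''-W_0\circ C')_s\big/\Lambda_s^{(0,0)}$ for every $s\in S$.
Both assertions follow from~\eqref{eq:pole}.
\end{proof}

The image of $\Gamma^{(0,1)}$ thus has dimension $|S|$.
It has a basis of integral matrices $C_1,\dots,C_{|S|}$ whose values $\bar C_1,\dots,\bar C_{|S|}$ at $\eps=0$ are linearly independent over $\bK$.
To see this, write any basis as the columns of a $2nN\times|S|$ matrix.
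Choose an $|S|\times|S|$ submatrix whose determinant has the least order in $\eps$, and multiply by its inverse from the right.
The result is integral by Cramer's rule, and it contains an identity submatrix.

Let $Y_i$ be the preimage of $C_i$ under $\Gamma^{(0,1)}$, and consider the bilinear map
\[(X,u)\ \mapsto\ \beta\Bigl(X,\sum_iu_iY_i\Bigr)=X^\top\sum_iu_iC_i+\sum_iu_i\,Q^{(1,1)}(X,Y_i).\]
Its rank is at most $54t$ by Claim~\ref{cl:rank}.
All coefficients of the last sum lie in $\eps\bK[[\eps]]$, by Claim~\ref{cl:injective} and the integrality of $Q^{(1,1)}$.
So the map is integral, and at $\eps=0$ it becomes $\beta_\cC$, where $\cC\subseteq\bK^{n\times2N}$ is the span of the $\bar C_i$.
Lemma~\ref{lem:limit} gives $\br(\beta_\cC)\le54t$.
Since $\dim\cC=|S|\ge n\cdot2N/12$, Lemma~\ref{lem:subspace} yields
\[\br(n,n,N)\le\br(n,n,2N)\le576\cdot54\cdot t.\]
This proves Theorem~\ref{thm:verification}.

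\section{Application to Exact Linear Matroid Parity}\label{sec:LMP}
\subsection{Hard Instances}\label{sec:instances}
We encode each entry of $\Delta$ as the determinant that governs one exchange of lines in a known parity base.

\begin{lemma}\label{lem:reduction}
For $P\in\bF^{n\times n}$ and $U,V,W,T\in\bF^{n\times N}$, there is an LMP instance with $4n$ rows, $2n$ lines of weight $0$, and $N$ lines of weight $1$ that satisfies the following.
\begin{enumerate}
\item Each entry is $0$, $\pm1$, or an entry of one of the five matrices, in a pattern that depends only on $n$ and $N$.
\item The lines of weight $0$ form a parity base.
\item A parity base of weight exactly $1$ exists if and only if $T+PU+W\circ(PV)\ne O$.
\end{enumerate}
\end{lemma}

\begin{proof}
We write a vector in $\bF^{4n}$ as four blocks of length $n$.
Let $\mathbf{e}_i$ be the $i$th unit vector, let $\mathbf{1}$ be the all-one vector, and let $U_j,V_j,W_j,T_j$ be the $j$th columns of the respective matrices.
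The lines of weight $0$ are
\begin{align*}
\ell_i&\coloneqq\{(\mathbf{e}_i,0,0,0),\ (0,\mathbf{e}_i,0,0)\},&
\ell_i'&\coloneqq\{(P\mathbf{e}_i,0,-\mathbf{e}_i,0),\ (0,0,0,\mathbf{e}_i)\}&&(i\in[n]),
\end{align*}
and the lines of weight $1$ are
\[\ell_j''\coloneqq\{(T_j,W_j,U_j,0),\ (0,-\mathbf{1},V_j,0)\}\qquad(j\in[N]).\]
The first property is clear.

For the analysis, add $P$ times the third block to the first block.
This invertible row operation preserves the parity bases.
The columns of weight $0$ become the $4n$ unit vectors up to sign, which proves the second property.
The line $\ell_j''$ becomes
\[\{(T_j+PU_j,\,W_j,\,U_j,\,0),\ (PV_j,\,-\mathbf{1},\,V_j,\,0)\}.\]

A parity base of weight $1$ must consist of one line $\ell_j''$ and all but one of the lines of weight $0$.
If $\ell_i'$ is omitted, then the $i$th row of the fourth block is zero, so we do not get a base.
If $\ell_i$ is omitted, then the determinant is, up to sign,
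\[\det\begin{pmatrix}(T+PU)_{i,j}&(PV)_{i,j}\\W_{i,j}&-1\end{pmatrix}=-\bigl(T+PU+W\circ(PV)\bigr)_{i,j}.\]
This proves the third property.
\end{proof}

We can now prove the general version of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:LMP}
There is an absolute constant $c>0$ with the following property.
Let $r\ge8$ be even, let $m\ge r$, and let $0<k<\frac r2$.
Suppose that an algorithm of cost $t$ and degree $D$ decides whether a $0/1$-weighted LMP instance over $\bF$ with $r$ rows and $m$ lines has a parity base of weight exactly $k$.
If $\chr\bF=0$ or $\chr\bF>36tD$, then $t\ge c\cdot\br(r,r,m)$.
\end{theorem}

\begin{proof}
Exchanging the weights $0$ and $1$ replaces $k$ with $\frac r2-k$, so we may assume $k\le\frac r4$.
Let $n\coloneqq\lfloor r/8\rfloor$, $N\coloneqq m-\frac r2$, and $q\coloneqq\frac r2-2n\ge\frac r4$.
Take the direct sum of the instance in Lemma~\ref{lem:reduction} and the identity matrix of order $2q$, whose columns are paired into $q$ new lines.
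Give weight $1$ to exactly $k-1$ of the new lines, and weight $0$ to the rest.

The resulting instance has $r$ rows, $m$ lines, and full row rank.
Every parity base contains all the new lines.
Hence a parity base of weight $k$ exists if and only if~\eqref{eq:identity} fails.
The construction uses no field operation, so~\eqref{eq:identity} is decided by an algorithm of cost $t$ and degree $D$.
Since $r\le16n$ and $m\le2N$, inequality~\eqref{eq:blocks} and Theorem~\ref{thm:verification} give
\[\br(r,r,m)\le512\,\br(n,n,N)\le512\cdot576\cdot54\cdot t.\qedhere\]
\end{proof}

The conclusion is trivial when $t\ge r^2m$.
As $D\le2^t$, it therefore holds for every algorithm once $\chr\bF>36r^2m\cdot2^{r^2m}$.

\begin{remark}
In characteristic zero, the same asymptotic bound holds for \emph{constructing} a parity base of weight $k$ under the promise that one exists.
On our instances, a valid output specifies a position $(i,j)$, and one can test $\Delta_{i,j}\ne0$ in $\mathrm{O}(r)$ operations.
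Running the construction and then this test decides~\eqref{eq:identity}.
The extra cost is negligible since $\br(r,r,m)\ge rm$.
\end{remark}

\subsection{A Matching Upper Bound}
The upper bound is the algorithm of Sato and Yamaguchi with two small changes: we use rectangular products, and we avoid scalar square roots.
We need two known facts.
Let $z_{\ell,1},z_{\ell,2}$ be the columns of a line $\ell$, and let $L_i$ be the set of lines of weight $i$.
With an indeterminate $x_\ell$ for each line, put
\[A_i\coloneqq\sum_{\ell\in L_i}x_\ell\bigl(z_{\ell,1}z_{\ell,2}^\top-z_{\ell,2}z_{\ell,1}^\top\bigr)\qquad(i=0,1).\]

\begin{theorem}[Camerini, Galbiati, and Maffioli~\cite{CGM1992}]\label{thm:CGM}
The Pfaffian $\pf(A_0+yA_1)$ is the sum, over all parity bases $B$, of a nonzero scalar times $y^{|B\cap L_1|}\prod_{\ell\in B}x_\ell$.
\end{theorem}

\begin{lemma}[Sato and Yamaguchi~{\cite[Lemma~2.4]{SY2025}}, using~\cite{NP2021}]\label{lem:pencil}
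Over any field, given $r\times r$ matrices $A_0,A_1$ with $A_0+A_1$ nonsingular, one can compute $\det(A_0+yA_1)$ deterministically in $r^{\omega+\mathrm{o}(1)}$ operations.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
The lower bound follows from Theorem~\ref{thm:LMP} and Lemma~\ref{lem:exponents}.

For the upper bound, replace each $x_\ell$ with a uniformly random element of a set of size $2r^2$.
The coefficients of $\pf(A_0+yA_1)$ in $y$, together with $\pf(A_0+A_1)$, are $\frac r2+2$ polynomials of degree at most $\frac r2$.
With probability at least $\frac23$, all the nonzero ones remain nonzero.
Assume that this happens.

Each $A_i$ has the form $Z_1Z_2^\top-(Z_1Z_2^\top)^\top$, where $Z_1$ and $Z_2$ have the columns $x_\ell z_{\ell,1}$ and $z_{\ell,2}$ for $\ell\in L_i$.
So it can be computed in $r^{\omega(\mu)+\mathrm{o}(1)}$ operations.
If $A_0+A_1$ is singular, there is no parity base.
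Otherwise, compute $\det(A_0+yA_1)$ by Lemma~\ref{lem:pencil} and divide it by its lowest nonzero term.
The result is $f^2$, where $f=1+f_1y+f_2y^2+\cdots$ is the Pfaffian divided by its lowest nonzero term.
The coefficient of $y^j$ in $f^2$ is $2f_j+\sum_{0<i<j}f_if_{j-i}$ for $j\ge1$, which determines $f$ in $\mathrm{O}(r^2)$ operations.
Since the lowest degree of the Pfaffian is half that of the determinant, Theorem~\ref{thm:CGM} now gives all feasible weights.
The total cost is $r^{\omega(\mu)+\mathrm{o}(1)}$, as $\omega(\mu)\ge\omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $\mu\coloneqq\gamma-1$ and $m=\lceil r^\mu\rceil$.
The assumed algorithms have cost $r^{\gamma+\mathrm{o}(1)}$.
By Corollary~\ref{cor:exponent} and Lemma~\ref{lem:exponents},
\[\gamma\ge\omega(\gamma-1)\ge\frac{\gamma+1}{3}\,\omega.\]
For $\gamma<3$ this gives $\omega<\frac94$, and for $\gamma=\omega$ it gives $\omega=2$.
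Conversely, if $\omega=2$, then the algorithm above costs $mr^{1+\mathrm{o}(1)}$ when its rectangular products are split into square blocks.
\end{proof}

\subsection{Remaining Questions}
We used the assumption on the field twice: to obtain a large sample set in Lemma~\ref{lem:detect}, and to keep the derivatives nonzero in Lemma~\ref{lem:weights}.
The second use reflects a real difficulty.
In characteristic $p$, the algorithm above works equally well with the entrywise $p$th powers of $A_0$ and $A_1$.
An extension of Theorem~\ref{thm:LMP} would therefore have to show that the entrywise $p$th power of a matrix product is not much cheaper than the product itself.

\begin{question}
Does Theorem~\ref{thm:main} hold over the algebraic closure of $\mathbb{F}_2$?
\end{question}

Our instances always have a parity base, so their hardness comes from the exact weight constraint.
They also use both columns of a line in a single $2\times2$ minor, and Lemma~\ref{lem:reduction} does not produce matroid intersection instances.

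\begin{question}
Does the bound $\Omega(\br(r,r,m))$ hold for unweighted LMP, or for exact linear matroid intersection?
Alternatively, can either be solved in $(mr+r^\omega)^{1+\mathrm{o}(1)}$ field operations?
\end{question}

\begin{thebibliography}{99}
\bibitem{Andrews2022}
R.~Andrews.
On matrix multiplication and polynomial identity testing.
In \emph{Proceedings of FOCS}, 2022. arXiv:2208.01078.

\bibitem{BS1983}
W.~Baur and V.~Strassen.
The complexity of partial derivatives.
\emph{Theoretical Computer Science}, 22:317--330, 1983.

\bibitem{Borel1991}
A.~Borel.
\emph{Linear Algebraic Groups}, 2nd edition.
Springer, 1991.

\bibitem{Burgisser2004}
P.~B\"urgisser.
The complexity of factors of multivariate polynomials.
\emph{Foundations of Computational Mathematics}, 4:369--396, 2004. arXiv:1812.06828.

\bibitem{BCS1997}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}.
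Springer, 1997.

\bibitem{BKL1991}
P.~B\"urgisser, M.~Karpinski, and T.~Lickteig.
Some computational problems in linear algebra as hard as matrix multiplication.
\emph{Computational Complexity}, 1:131--155, 1991.

\bibitem{BKL1993}
P.~B\"urgisser, M.~Karpinski, and T.~Lickteig.
On randomized semi-algebraic test complexity.
\emph{Journal of Complexity}, 9:231--251, 1993.

\bibitem{CGM1992}
P.~M. Camerini, G.~Galbiati, and F.~Maffioli.
Random pseudo-polynomial algorithms for exact matroid problems.
\emph{Journal of Algorithms}, 13:258--273, 1992.

\bibitem{Chen2026}
X.~Chen.
Deterministic verification and computation of real matrix products have the same arithmetic exponent.
arXiv:2611.34814, 2026.

\bibitem{CKL2013}
H.~Y. Cheung, T.~C. Kwok, and L.~C. Lau.
Fast matrix rank algorithms and applications.
\emph{Journal of the ACM}, 60(5), 2013.

\bibitem{CLL2014}
H.~Y. Cheung, L.~C. Lau, and K.~M. Leung.
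Algebraic algorithms for linear matroid parity problems.
\emph{ACM Transactions on Algorithms}, 10(3), 2014.

\bibitem{Freivalds1979}
R.~Freivalds.
Fast probabilistic algorithms.
In \emph{Proceedings of MFCS}, pages 57--69, 1979.

\bibitem{LM2018}
J.~M. Landsberg and M.~Micha{\l}ek.
A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication.
\emph{International Mathematics Research Notices}, 2018(15):4722--4733, 2018.

\bibitem{Lickteig1990}
T.~Lickteig.
On semialgebraic decision complexity.
Technical Report TR-90-052, International Computer Science Institute, Berkeley, 1990.

\bibitem{LR1983}
G.~Lotti and F.~Romani.
On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theoretical Computer Science}, 23:171--185, 1983.

\bibitem{NP2021}
V.~Neiger and C.~Pernet.
Deterministic computation of the characteristic polynomial in the time of matrix multiplication.
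\emph{Journal of Complexity}, 67, 2021. arXiv:2010.04662.

\bibitem{OpenAI2026a}
OpenAI.
An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem{OpenAI2026b}
OpenAI.
The matrix multiplication exponent is nine fourths.
Preprint, November 2026; as cited in arXiv:2612.07975.

\bibitem{SY2025}
R.~Sato and Y.~Yamaguchi.
Exact matching in matrix multiplication time.
arXiv preprint, first version August 2025.

\bibitem{Schwartz1980}
J.~T. Schwartz.
Fast probabilistic algorithms for verification of polynomial identities.
\emph{Journal of the ACM}, 27:701--717, 1980.

\bibitem{Strassen1973}
V.~Strassen.
Vermeidung von Divisionen.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 264:184--202, 1973.

\bibitem{Terao2026}
T.~Terao.
Faster approximate linear matroid intersection.
arXiv:2604.11725, 2026.

\bibitem{Uznanski2026}
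P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\bibitem{Zippel1979}
R.~Zippel.
Probabilistic algorithms for sparse polynomials.
In \emph{Proceedings of EUROSAM}, pages 216--226, 1979.
\end{thebibliography}

\end{document}
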